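# Risk-Sensitive Mean-Field-Type Games with Analytic Data: Markov Perfect Equilibria and Particle Limits in Perturbative Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback equilibria of a nonzero-sum mean-field-type game are governed by a system of Hamilton–Jacobi–Bellman equations on a space of probability measures. We solve this system when the noise is nondegenerate, the data are bounded and analytic in the measure, and the pointwise equilibrium is analytic in the measure and the adjoint variables. We treat three regimes: short horizon with arbitrary risk sensitivities; any horizon with weak mean-field dependence and small risk sensitivities; and any horizon with large noise, no terminal cost and small risk sensitivities. The solution is unique in an analytic class and yields a Markov perfect equilibrium. The game played over $N$ particles has an exact Markov perfect equilibrium on the same horizon. Its values and strategies converge uniformly to the mean-field ones at the optimal rate $1/N$. The result applies to $L^\alpha$-norm drifts for every $\alpha>0$, with $k$-wise kernels that are bounded away from zero and analytic in the controls, when control costs are sufficiently convex. An example shows that neither analyticity nor some smallness condition can be omitted.

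## 1 Introduction

In a mean-field-type game, finitely many players act on a state whose law enters the dynamics and the costs. Each player can move that law, and the others can react to the move. Tembine [20] formulated such games for risk-sensitive players and $L^\alpha$-norm drifts. He derived a system of Hamilton–Jacobi–Bellman (HJB) equations whose state is the joint law of the physical state and the accumulated costs. He also approximated the dynamics by virtual particles, for a fixed control.

Two basic questions remain. Does the HJB system have a solution? Do the equilibria of the particle game converge to the equilibrium it describes?

### 1.1 On Mean-Field Games

For mean-field games, Cardaliaguet, Delarue, Lasry and Lions [5] solve the master equation under monotonicity and deduce the convergence of closed-loop equilibria. Short-time results without monotonicity are given in [4, 15]. In that theory an individual player does not move the population, and the first-order master equation has a forward-backward system as its characteristics.

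### 1.2 Related works on Mean-Field-Type Game Theory

**One decision-maker.** The HJB equation is then scalar; see [6]. When its solution is smooth, the particle values converge at rate $1/N$ [11].

**Two or more decision-makers.** Zero-sum games again lead to a scalar equation [7]. For nonzero-sum games, Bensoussan, Huang and Laurière [1] formally derive a system of master equations and observe that it does not reduce to finite-dimensional equations. Verification theorems and explicit linear-quadratic solutions are in [8, 18]. In discrete time, Lambrecht and Laurière [13] prove existence of equilibria. Subramanian, Kumar and Mahajan [19] show that mean-field equilibria are approximate equilibria for large finite teams.

We know of no existence theorem for the continuous-time nonzero-sum system for a general class of nonlinear data, and of no convergence theorem for the exact particle equilibria.

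### 1.3 Mean-field-type games: an additional difficulty

Without mean-field terms, noise makes the Nash system parabolic [10]. The law of the state, however, evolves deterministically. In the measure variable the system therefore resembles that of a deterministic differential game, which is generically ill posed, as Bressan and Shen showed [3]. There are in general no characteristics and no comparison principle. A direct Gronwall estimate on the particle system gives constants that grow exponentially in $N$.

### 1.4 Novelty and Contribution

Theorem 1 answers both questions for analytic data, in the three regimes of the abstract. No monotonicity, convexity in the measure or potential structure is assumed. No analyticity in the physical state is required.

The proof solves the particle systems and the limit system in one family of Banach algebras, with constants independent of $N$. A shrinking radius of analyticity is the classical Cauchy–Kovalevskaya device [17], used for particle hierarchies by Lanford [14]. Here it must be combined with parabolic smoothing. The key point is that the gradients with respect to $j$ particles together cost only $\sqrt{j/t}$ after time $t$, and a shrinking radius absorbs exactly this loss. We choose a norm that retains this gain and is stable under products.

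### 1.5 Structure of the paper

Section 2 presents the model. Section 3 states and proves the main result. Section 4 treats $L^\alpha$-norm drifts and shows the limits of the result. Section 5 concludes. The Appendix proves an expansion lemma.

Throughout, $|\cdot|$ is the maximum norm, and $\mathcal P(E)$ carries the weak topology.

## 2 Mean-field-type games with risk-sensitive players

### 2.1 The game and its particle version

There are $n$ players. Player $i$ chooses actions in a Borel subset $U_i$ of a Euclidean space. The state $x\in\mathbb R^d$ and the accumulated costs $z\in\mathbb R^n$ satisfy
$$
dx=\bar b(t,x,m(t),u)\,dt+\sigma(t,x)\,dB,\qquad dz_i=f_i(t,x,m(t),u)\,dt,\qquad z(0)=0, \tag{1}
$$
where $m(t)=\mathcal L(x(t))$. Player $i$ minimizes
$$
\frac1{\theta_i}\log E\,e^{\theta_i[z_i(T)+h_i(x(T),m(T))]},
$$
read as an expectation when $\theta_i=0$.

Write $y=(x,z)$, $\mu(t)=\mathcal L(y(t))$ and $g=(\bar b,f_1,\dots,f_n)$. The $x$-marginal of $\mu$ is always denoted by $m$. Let $\phi_\theta(s)=(e^{\theta s}-1)/\theta$ and $\phi_0(s)=s$. Since $\phi_\theta$ is increasing, player $i$ equivalently minimizes $G_i(\mu(T))$, where
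$$
G_i(\mu)=\int\phi_{\theta_i}\big(z_i+h_i(x,m)\big)\,\mu(dy).
$$

In the **$N$-particle game** there are $N$ copies $y^1,\dots,y^N$ of (1), driven by independent Brownian motions. The law is replaced by the empirical measure $\mu_{\mathbf y}=\frac1N\sum_a\delta_{y^a}$. Player $i$ chooses one action per particle and minimizes $E\,G_i(\mu_{\mathbf y(T)})$.

We label the original game by $N=\infty$. A *position* is $\mu$ if $N=\infty$, and $\mathbf y=(y^1,\dots,y^N)$ otherwise. It is *admissible at time $t$* if it is carried by $\{|z|\le t\|f\|_\infty\}$. Every position that can occur in the game is admissible. We work on
$$
Y=\mathbb R^d\times[-\rho,\rho]^n,\qquad \rho>T\|f\|_\infty ,
$$
which no trajectory from an admissible position leaves.

A *field* is a function of time, a tagged particle and the population.

- For $N=\infty$, it is a function $P(t,y,\mu)$. We set $\overline P=\int P\,\mu(dy)$.
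- For $N<\infty$, it is a function $P(t,\mathbf y)$ symmetric in $y^2,\dots,y^N$. We write $P^a$ for its value when particles $1$ and $a$ are exchanged, and set $\overline P=\frac1N\sum_aP^a$.

A feedback profile is a field $u$ with values in $\prod_iU_i$. For $N<\infty$, particle $a$ receives the actions $u^a$.

**Definition 1.** A feedback profile is a *Markov perfect equilibrium* with costs $V_i$ if, from every time and admissible position:

- the closed-loop dynamics has a weak solution, and every such solution gives player $i$ the cost $V_i$;
- if player $i$ uses any progressively measurable control while the others keep their feedbacks, every resulting weak solution gives player $i$ a cost of at least $V_i$.

After a deviation, the other feedbacks are evaluated at the new state and the new law.

### 2.2 The risk-sensitive HJB system

For a function $V$ of time and position, symmetric if $N<\infty$, define the field
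$$
DV=\nabla_y\frac{\delta V}{\delta\mu}\quad(N=\infty),\qquad DV=N\nabla_{y^1}V\quad(N<\infty).
$$
Let $p=(p_1,\dots,p_n)$ with $p_i\in\mathbb R^{d+n}$, and put $q=n(d+n)$. In the *pointwise game*, player $i$ minimizes $g(t,x,m,u)\cdot p_i$ over $u_i$. Given a Nash equilibrium $\hat u(t,x,m,p)$ of this game, set
$$
\hat g=g(t,x,m,\hat u),\qquad H_i=\hat g\cdot p_i .
$$
We often omit the arguments $(t,x,m)$. The HJB system is
$$
\partial_tV_i+\int\Big[\tfrac12\operatorname{tr}\big(\sigma\sigma^\top\partial_xD_xV_i\big)+H_i(DV_1,\dots,DV_n)\Big]d\mu=0,\qquad V_i(T)=G_i ,
$$
where $D_x$ is the $x$-part of $D$. This is the system of [20], with one adjustment: each player keeps track of all coordinates of $z$, because the opponents' feedbacks depend on them.

Let $S_{t,s}$ be the transition operator of the position under the free dynamics $dx=\sigma\,dB$, $dz=0$. For $N=\infty$ it is composition with the free flow of laws. We use the integrated form of the system, which reads the same for every $N\le\infty$:
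$$
V(t)=S_{t,T}G+\int_t^TS_{t,s}\,\overline{H(DV)}(s)\,ds. \tag{2}
$$

### 2.3 Analytic dependence on the measure

Let $\Sigma_j(\beta)$ be the set of $s\in\mathbb C^j$ with $\sum_as_a=1$ whose $\ell^1$-distance to the probability simplex is less than $\beta$.

**Definition 2.** A continuous function $F(t,y,\mu)$ is *$\beta$-analytic with bound $M$* if, for all $j,t,x,x^1,\dots,x^j$, the map
$$
(z,z^1,\dots,z^j,s)\mapsto F\Big(t,(x,z),\sum_as_a\delta_{(x^a,z^a)}\Big)
$$
extends holomorphically to $\{|z|,|z^a|<(1+\beta)\rho\}\times\Sigma_j(\beta)$ with modulus at most $M$. It is *analytic* if this holds for some $\beta>0$ and $M$.

Additional real parameters are treated like $x$. A *holomorphic parameter* is included among the variables of the extension. By Vitali's theorem, the extensions are continuous in the real parameters. The class is stable under products, integration against $\mu$, and composition with bounded holomorphic maps defined on the range of the extension.

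The data are given for all $t\ge0$ and satisfy the following assumptions.

**(A1)** The functions $\bar b$ and $f$ are bounded and Borel. The matrices $\sigma$ and $\sigma^{-1}$, and the first two $x$-derivatives of $\sigma$, are bounded and continuous.

**(A2)** The function $h$ is twice differentiable in $(x,m)$, and $h$, $\partial_xh$, $\partial_{xx}h$, $Dh$, $\partial_xDh$, $\partial_{x'}Dh$, $D^2h$ are analytic. Here $x'$ is the point at which $Dh$ is evaluated.

**(A3)** There is a bounded convex open set $\mathcal O\subset\mathbb C^q$ such that a pointwise equilibrium $\hat u$ is given for real $p\in\mathcal O$. Both $\hat u$ and $\hat g$ are analytic with holomorphic parameter $p\in\mathcal O$.

**Definition 3.** A solution of (2) is *regular* if the following holds for some $\beta'>0$, with the extensions of $DV$ taking values in one compact subset of $\mathcal O$.

- If $N=\infty$, $DV$ is $\beta'$-analytic.
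- If $N<\infty$, $DV$ is continuous and extends holomorphically to $|z^a|<(1+\beta')\rho$.

## 3 Markov perfect equilibria and their particle limit

### 3.1 Main Result

Let $\mathbf e_i$ be the $i$-th unit vector of $\mathbb R^n$. We consider three regimes. The positive thresholds $T_*$, $\varepsilon_*$, $C_*$ are provided by the theorem. They depend on the data held fixed in each regime, and not on $N$.

**(S) Short horizon.** The vector $\theta$ is arbitrary. The values $DG(y,\mu)$, for $y$ and $\mu$ carried by $\{z=0\}$, lie in a compact subset of $\mathcal O$. We require $T\le T_*$.

**(W) Weak mean-field dependence.** The horizon $T$ is arbitrary. Fix $m_*\in\mathcal P(\mathbb R^d)$, and replace $m$ by $(1-\varepsilon)m_*+\varepsilon m$ in all data. Assume that the classical Nash system
$$
\partial_tv_i+\tfrac12\operatorname{tr}(\sigma\sigma^\top\partial_{xx}v_i)+H_i(t,x,m_*,p^*)=0,\qquad v_i(T)=h_i(\cdot,m_*),\qquad p^*_i=(\partial_xv_i,\mathbf e_i),
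$$
has a bounded $C^{1,2}$ solution with $p^*$ in a compact subset of $\mathcal O$. We require $\varepsilon+|\theta|\le\varepsilon_*$.

**(L) Large noise.** The horizon $T$ is arbitrary, $h=0$, $\sigma=\varsigma I$ with $\varsigma>0$, and $(0,\mathbf e_i)_{i\le n}\in\mathcal O$. We require $\varsigma^2\ge C_*T$ and $|\theta|\le1/(C_*T)$.

**Theorem 1.** *Assume (A1)–(A3). The thresholds can be chosen so that, in each of the regimes (S), (W), (L), the following holds for some $\rho>T\|f\|_\infty$ and $C<\infty$.*

1. *For each $N\in\{2,3,\dots,\infty\}$, system (2) has exactly one regular solution $V^N$.*
2. *The profile $u^N=\hat u(DV^N)$ is a Markov perfect equilibrium with costs $V^N$.*
3. *For all finite $N\ge2$, $t\le T$ and $\mathbf y\in Y^N$,*
$$
|V^N(t,\mathbf y)-V^\infty(t,\mu_{\mathbf y})|+|u^N(t,\mathbf y)-u^\infty(t,y^1,\mu_{\mathbf y})|\le C/N .
$$
4. *Start the particles independently with law $m_0\otimes\delta_0$. Let $m^N(t)$ be their empirical state distribution under $u^N$, and let $m(t)$ be the state law under $u^\infty$ from the same initial law. For every $k$ and every $\varphi\in C_b^2(\mathbb R^{dk})$,*
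$$
\sup_{t\le T}\Big|E\int\varphi\,dm^N(t)^{\otimes k}-\int\varphi\,dm(t)^{\otimes k}\Big|\le C_\varphi/N .
$$

The rest of this section is the proof.

### 3.2 An algebra of virtual particles

A *kernel of order $k$* is a bounded continuous complex function $F(t,y^0,y^1,\dots,y^j)$, with $0\le j\le k$, which is symmetric in $y^1,\dots,y^j$ and polynomial of total degree at most $k$ in the $z$-variables. Suprema of kernels are taken over real $x^a$ and **complex** $z^a$ with $|z^a|\le\rho$.

A kernel defines a field $\langle F\rangle_N$ by placing the tagged particle at $y^0$ and averaging the other variables. For $N=\infty$ they are integrated against $\mu^{\otimes j}$. For $j<N<\infty$ they are sampled without replacement from the $N-1$ untagged particles.

**Lemma 1.** *For every $\beta>0$ there are $R>1$ and $C_\beta$, depending only on $\beta$, such that every scalar $\beta$-analytic $F$ with bound $M$ has an expansion in kernels $F_\nu$ of orders $k_\nu$ with*
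$$
F=\sum_\nu\langle F_\nu\rangle_\infty,\qquad 2\sum_\nu(k_\nu+1)^3R^{k_\nu}\|F_\nu\|_\infty\le C_\beta M .
$$
*For $\beta\ge24$ one can take $R=\beta/12$, with $C_\beta$ an absolute constant.*

*Proof.* See the Appendix. ∎

Let $\operatorname{Sym}$ be the average over all permutations of $y^0,\dots,y^j$. Fix $\lambda>0$. For $r\ge1$ and a kernel of order $k$, put
$$
|F(t)|_\bullet=(j+1)\sup\operatorname{Sym}|F(t)|,\qquad [F]_r=\sup_{t\le T}\,(re^{\lambda t})^k|F(t)|_\bullet .
$$
Then $\|F(t)\|_\infty\le|F(t)|_\bullet\le(j+1)\|F(t)\|_\infty$. Let $\mathcal A^N_r$ be the space of fields with finite norm
$$
\|P\|_r=2\inf\Big\{\sum_\nu[F_\nu]_r:\ P=\sum_\nu\langle F_\nu\rangle_N\Big\}.
$$
For vector fields we take the maximum over components. We have $\sup|P|\le\|P\|_r/2$. Absolutely convergent series converge, by concatenating expansions, so $\mathcal A_r^N$ is a Banach space.

A polynomial of degree at most $k$ grows by at most a factor $a^k$ when the polydisc is dilated by $a\ge1$. This follows from the maximum principle on complex lines through the origin. Hence, if $(1+\beta')^2\le r$, every $P\in\mathcal A_r^N$ has holomorphic extensions as in Definition 3, bounded by $\|P\|_r/2$.

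Two maps connect finite and infinite populations:
$$
\mathcal E_NP(t,\mathbf y)=P(t,y^1,\mu_{\mathbf y}),\qquad \mathcal B_NP(t,y,\mu)=\int P(t,y,\cdot)\,d\mu^{\otimes(N-1)} .
$$
We let $\mathcal E_\infty$ be the identity and set $1/\infty=0$. Since $\mathcal B_N\langle F\rangle_N=\langle F\rangle_\infty$, the map $\mathcal B_N$ does not increase norms.

**Lemma 2.** *The following hold uniformly in $N\ge2$, with $N$ finite wherever $\mathcal B_N$ appears.*

*(a) $\|PP'\|_r\le\|P\|_r\|P'\|_r$.*

*(b) For $r>1$ there is $C_r$ such that*
$$
\|\mathcal B_N(PP')-\mathcal B_NP\,\mathcal B_NP'\|_1\le\frac{C_r}N\|P\|_r\|P'\|_r,\qquad \sup|P-\mathcal E_N\mathcal B_NP|\le\frac{C_r}N\|P\|_r .
$$

*(c) If $F$ is as in Lemma 1 and $re^{\lambda T}\le R$, then*
$$
\|\mathcal E_NF\|_r\le C_\beta M,\qquad\|\mathcal B_N\mathcal E_NF-F\|_1\le C_\beta M/N .
$$

*Proof.* Take kernels $F,F'$ of orders $k,k'$, with $j\ge j'$ untagged variables. Let $\pi_l$ be the probability that two independent samples of sizes $j$ and $j'$ share exactly $l$ particles. For $N=\infty$, set $\pi_0=1$. Then
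$$
\langle F\rangle_N\langle F'\rangle_N=\sum_l\pi_l\langle F*_lF'\rangle_N .
$$
Here $F*_lF'$ is the product with $y^0$ and $l$ further variables shared, symmetrized in the untagged variables. It has order $k+k'$ and at most $2(j+1)$ variables. Bounding $F'$ by its supremum and symmetrizing gives
$$
|F*_lF'|_\bullet\le2(j+1)\,\|F'\|_\infty\sup\operatorname{Sym}|F|\le2|F|_\bullet|F'|_\bullet .
$$
This proves (a), because of the factor $2$ in the norm.

The defect in the first part of (b) is
$$
\sum_{l\ge1}\pi_l\big(\langle F*_lF'\rangle_\infty-\langle F*_0F'\rangle_\infty\big).
$$
Since $1-\pi_0\le jj'/(N-1)\le2kk'/N$, its norm at radius $1$ is at most $16N^{-1}kk'r^{-k-k'}[F]_r[F']_r$. Summing over expansions gives the first part of (b).

Next, $\mathcal E_N\langle F\rangle_\infty$ samples with replacement from all $N$ particles. Group the samples by their coincidences, including those with the tagged particle. This writes $\mathcal E_N\langle F\rangle_\infty$ as a convex combination of fields $\langle\tilde F\rangle_N$, where $\tilde F$ has order $k$ and $\|\tilde F\|_\infty\le\|F\|_\infty$. Without coincidences, $\tilde F=F$. Coincidences have probability at most $k(k+1)/(2N)$. This gives the second part of (b). Together with $|\tilde F|_\bullet\le(k+1)\|F\|_\infty$ and Lemma 1, it also gives (c). ∎

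### 3.3 A gradient estimate independent of the number of particles

Define
$$
\mathcal WQ(t)=\int_t^TS_{t,s}\overline Q(s)\,ds,\qquad \mathcal KQ=D\mathcal WQ,\qquad\|P\|_r^*=\|e^{\lambda t}P\|_r .
$$
Then $\|P\|_r\le\|P\|_r^*\le e^{\lambda T}\|P\|_r$ and $\|PP'\|_r^*\le\|P\|_r\|P'\|_r^*$.

We use the Bismut–Elworthy–Li formula [9] in the following form. Let $X$ be the free diffusion started from $x$ at time $t$, and let $t<s\le T$. For each coordinate $c$ there is a random variable $\omega$ such that, for all bounded continuous $\psi$,
$$
\partial_{x_c}E\psi(X_s)=E[\psi(X_s)\omega],\qquad E\omega=0,\qquad E\omega^2\le C_\sigma^2/(s-t).
$$
The constant is uniform over bounded horizons. If $\sigma=\varsigma I$, then $C_\sigma=1/\varsigma$.

**Lemma 3.** *For all $N\le\infty$ and $r\ge1$,*
$$
\|\mathcal KQ\|_r^*\le\eta\|Q\|_r^*,\qquad\eta:=C_\sigma\sqrt{\pi/\lambda}+\frac e{\rho\lambda}.
$$
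*Moreover, $\mathcal B_N\mathcal K=\mathcal K\mathcal B_N$.*

*Proof.* Let $Q=\langle F\rangle_N$, where $F$ has order $k$ and $j+1$ variables. Let $S^{(j+1)}$ be the transition operator of $j+1$ independent free particles, and put
$$
w(t)=\int_t^TS^{(j+1)}_{t,s}\operatorname{Sym}F(s)\,ds .
$$
Then
$$
\mathcal WQ=\overline{\langle w\rangle_N},\qquad \mathcal KQ=\langle(j+1)\nabla_{y^0}w\rangle_N . \tag{3}
$$
For finite $N$, the second identity holds because particle $1$ belongs to a sample of size $j+1$ with probability $(j+1)/N$. The kernel $w$ does not depend on $N$, which gives the commutation with $\mathcal B_N$.

Let $\psi=\operatorname{Sym}F(s)$ and $\tau=s-t$. The Bismut weights $\omega^0,\dots,\omega^j$ of the particles are independent and centered. Hence, at every point,
$$
\sum_a\big|\partial_{x^a_c}S^{(j+1)}_{t,s}\psi\big|=\max_{|c_a|=1}\Big|E\Big[\psi\sum_ac_a\omega^a\Big]\Big|\le C_\sigma\sqrt{\frac{k+1}\tau}\,\|\psi\|_\infty .
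$$

The free dynamics preserves the degree in $z$. For $k\ge1$, the polynomial $S^{(j+1)}_{t,s}\psi$ is bounded by $e\|\psi\|_\infty$ on the polydisc of radius $(1+1/k)\rho$. Cauchy's inequality in a direction $(c_a)_a$ with $|c_a|=1$ gives
$$
\sum_a\big|\partial_{z^a_c}S^{(j+1)}_{t,s}\psi\big|\le\frac{ek}\rho\|\psi\|_\infty .
$$
This is also true for $k=0$.

Since $(j+1)\|\psi\|_\infty\le|F(s)|_\bullet$, each component $F^\sharp$ of $(j+1)\nabla_{y^0}w$ satisfies
$$
|F^\sharp(t)|_\bullet\le\int_t^T\Big(C_\sigma\sqrt{\frac{k+1}{s-t}}+\frac{ek}\rho\Big)|F(s)|_\bullet\,ds .
$$
It is continuous, by the Bismut formula and the integrability of the singularity. Thus it is a kernel of order $k$. The weight of such a kernel in $\|\cdot\|_r^*$ is $r^ke^{\lambda(k+1)t}$, and
$$
\int_0^\infty\Big(C_\sigma\sqrt{\frac{k+1}\tau}+\frac{ek}\rho\Big)e^{-\lambda(k+1)\tau}d\tau\le\eta\qquad\text{for every }k .
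$$
Now sum over an expansion of $Q$. The series and its derivatives converge uniformly. ∎

### 3.4 The chain rule

Consider Itô processes in $Y$ with diffusion coefficient as in (1) and arbitrary bounded progressively measurable drifts $\xi^a$. For $N=\infty$ there is one process, with drift $\xi$. We say that $V$ *has source $Q$* if, along every such motion of the position,
$$
E\,V(T)-V(t)=E\int_t^T\big(\overline{DV\cdot\xi}-\overline Q\big)\,ds . \tag{4}
$$
Here $\overline{DV\cdot\xi}$ means $\frac1N\sum_a(DV)^a\cdot\xi^a$, or $E[DV(s,y(s),\mu(s))\cdot\xi(s)]$ if $N=\infty$.

Let $\Psi(\mu)$ be twice differentiable with bounded continuous derivatives. Set
$$
\ell_\Psi=\tfrac12\operatorname{tr}\big(\sigma\sigma^\top\partial_xD_x\Psi(y,\mu)\big),\qquad \ell'_\Psi=\tfrac12\operatorname{tr}\big(\sigma\sigma^\top D_x^2\Psi(y,y,\mu)\big).
$$
Then $\Psi$ has source $-\mathcal E_N(\ell_\Psi+\ell'_\Psi/N)$. For finite $N$ this is Itô's formula for $\Psi(\mu_{\mathbf y})$. For $N=\infty$ it is the limit along independent copies; see [6, Chapter 5].

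**Lemma 4.** *If $Q\in\mathcal A_r^N$, then $\mathcal WQ$ has source $Q$.*

*Proof.* Consider the kernel $w$ in (3) as a polynomial in $z$. Its coefficients solve a uniformly parabolic equation with bounded right-hand side. They therefore belong to $W^{1,2}_{p,\mathrm{loc}}$ for every finite $p$, and their gradients are bounded. The Itô–Krylov formula [12, Section 2.10] applies to $w$ along any $j+1$ distinct particles, or along $j+1$ independent copies when $N=\infty$. Averaging gives (4) for one kernel. The uniform convergence in Lemma 3 allows us to sum. ∎

### 3.5 Construction of the solutions

We look for $V^N$ as a perturbation of a reference function $V^\circ(t,\mu)$, evaluated at $\mu_{\mathbf y}$ when $N<\infty$.

- In regimes (S) and (L), let $V^\circ=G$ and $\ell=\ell_G$.
- In regime (W), let $V^\circ=G+\int(v(t,x)-h(x,m_*))\,m(dx)$ and
$$
\ell=\ell_G-\tfrac12\operatorname{tr}\big(\sigma\sigma^\top\partial_{xx}h(x,m_*)\big)-H(t,x,m_*,p^*).
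$$

Put $\ell'=\ell'_G$ and $P^\circ=DV^\circ$. In all cases $V^\circ(T)=G$, and $V^\circ$ has source $-\mathcal E_N(\ell+\ell'/N)$.

With $E_i(y)=e^{\theta_i(z_i+h_i(x,m))}$, we have
$$
DG_i=\Big(E_i(y)\,\partial_xh_i(x,m)+\int E_i(\tilde y)\,Dh_i(\tilde x,m)(x)\,\mu(d\tilde y),\ \ E_i(y)\,\mathbf e_i\Big).
$$
By (A2) and one further differentiation, $P^\circ$, $\ell$ and $\ell'$ are analytic. Define
$$
\Phi(p)=H(P^\circ+p)+\ell .
$$

**Lemma 5.** *In each regime, for suitable thresholds, there are $\rho>T\|f\|_\infty$, $r>1$, $\kappa\in(0,1]$, $\beta,\lambda>0$ and $M_0\le M$ with the following properties.*

*(a) The functions $P^\circ,\ell,\ell',\hat g$ are $\beta$-analytic. The polydisc of radius $\kappa$ around every value of the extension of $P^\circ$ lies in $\mathcal O$.*

*(b) On the complex domain and for $|p|<\kappa$, we have $|\Phi(p)|\le M$, $|\hat g(P^\circ+p)|\le M$ and $|\Phi(0)|+|\ell'|\le M_0$.*

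*(c) With $\Lambda=q2^{q+1}C_\beta M/\kappa$,*
$$
re^{\lambda T}\le R,\qquad\eta\Lambda\le\tfrac12,\qquad\eta e^{\lambda T}C_\beta M_0\le\kappa/4 . \tag{5}
$$

*Proof.* Each regime specifies a compact subset of $\mathcal O$; in (L) it is one point. Choose $\kappa\le1$ so that this set is at distance at least $2\kappa$ from the complement of $\mathcal O$.

*Regime (S).* Restrict to $T\le1$. By the Schwarz lemma, for small $\beta$ and $\rho$ the extension of $DG$ stays within $\kappa$ of the compact set. Fix these values, a bound $M=M_0$ for (b), and $r=\sqrt R$. Choose $\lambda$ so large that $\eta\Lambda\le1/2$ and $\eta rC_\beta M\le\kappa/4$. Finally choose $T_*$ with $e^{\lambda T_*}\le r$ and $T_*\|f\|_\infty<\rho$.

*Regime (W).* Take $\rho=1+T\|f\|_\infty$, $r=2$ and $M=1+2\sup|H|+\sup|\hat g|$, with suprema over the complex domain of (A3). Using the absolute constant of Lemma 1, choose $\lambda$ with $\eta\Lambda\le1/2$. Put $\beta=24e^{\lambda T}$, so that $R=re^{\lambda T}$.

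If $F(m)$ is $\beta_0$-analytic, then $F((1-\varepsilon)m_*+\varepsilon m)$ is $\beta_0/\varepsilon$-analytic with the same bound. On the fixed $\beta$-domain it converges uniformly to $F(m_*)$ as $\varepsilon\to0$. For finitely supported $m_*$, these facts follow from the definition and the Schwarz lemma. Weak approximation and Vitali's theorem extend them to every $m_*$.

Each measure derivative of $h$ also gains a factor $\varepsilon$. Hence, as $(\varepsilon,\theta)\to0$,
$$
P^\circ\to p^*,\qquad \ell\to-H(t,x,m_*,p^*),\qquad \ell'\to0,
$$
uniformly on the $\beta$-domain. Thus (a) and (b) hold with $M_0$ as small as required.

*Regime (L).* Here $\ell=\ell'=0$ and $P_i^\circ=(0,e^{\theta_iz_i}\mathbf e_i)$. Take $\beta$ and $M=M_0$ from (A3). Set $r=\sqrt R$, $\lambda=(\log r)/T$ and $\rho=C_1T$, with $C_1>\|f\|_\infty$. Then
$$
\eta=\frac1\varsigma\sqrt{\frac{\pi T}{\log r}}+\frac e{C_1\log r}.
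$$
So (5) holds for large $C_1$ and $C_*$. Since $|\theta|\rho\le C_1/C_*$, increasing $C_*$ further gives (a). ∎

**Existence.** Expand $\Phi(p)=\sum_{\gamma\in\mathbb N^q}A_\gamma p^\gamma$, and write $|\gamma|=\sum_c\gamma_c$ for multi-indices. Each $A_\gamma$ is $\beta$-analytic with bound $M\kappa^{-|\gamma|}$. For $\|P\|_r\le\kappa/2$, define
$$
\Phi^N(P)=\frac1N\mathcal E_N\ell'+\sum_\gamma(\mathcal E_NA_\gamma)P^\gamma .
$$
The series converges in $\mathcal A_r^N$ by Lemma 2. Telescoping the monomials and using $\sum_\gamma|\gamma|2^{1-|\gamma|}=q2^{q+1}$ gives
$$
\|\Phi^N(P)-\Phi^N(P')\|_r^*\le\Lambda\|P-P'\|_r^* . \tag{6}
$$
The same estimate holds with $1$ in place of $r$.

By Lemma 3 and (5), the map $P\mapsto\mathcal K\Phi^N(P)$ has Lipschitz constant at most $1/2$ on the ball $\|P\|_r^*\le\kappa/2$. It sends $0$ to a field of norm at most $\kappa/4$. It therefore preserves the ball and has a fixed point $P^N$ there. This field is real, because the iterates starting from $0$ are real. Set
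$$
Q^N=\Phi^N(P^N),\qquad V^N=V^\circ+\mathcal WQ^N .
$$
Then $DV^N=\mathcal E_NP^\circ+P^N$. By Lemma 4,
$$
V^N\text{ has source }Q^N-\mathcal E_N(\ell+\ell'/N)=H(DV^N). \tag{7}
$$
Taking $\xi=0$ in (4) gives (2). For small $\beta'$, the extension of $P^N$ is bounded by $\kappa/4$, so $V^N$ is regular.

If $\theta=0$, all iterates are independent of $z$. In that case $V_i^N$ is the mean of $z_i$ plus a function of time and the physical states.

### 3.6 Uniqueness and verification

**Uniqueness.** Let $V,V'$ be regular solutions and put $Z=DV-DV'$. Since $\mathcal O$ is convex,
$$
H(DV)-H(DV')=AZ,\qquad A=\int_0^1\partial_pH(DV'+\tau Z)\,d\tau .
$$
The entries of $A$ and $Z$ have expansions with $\sum_\nu(k_\nu+1)(R')^{k_\nu}\|F_\nu\|_\infty<\infty$ for some $R'>1$. For $N=\infty$ this is Lemma 1. For finite $N$, expand in homogeneous polynomials of $z$.

Suppose $V=V'$ on $[t_1,T]$. Work on $[t_0,t_1]$, with time measured from $t_0$ and $e^{\lambda(t_1-t_0)}\le R'$. On this interval $\|A\|_1\le C'$, with $C'$ independent of $\lambda,t_0,t_1$. By (2), $V-V'=\mathcal W(AZ)$. Hence
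$$
\|Z\|_1^*\le\eta qC'\|Z\|_1^*<\infty .
$$
Choose $\lambda$ so that $\eta qC'<1$. Then $Z=0$ and $V=V'$ on $[t_0,t_1]$. The step length is fixed, so finitely many steps from $T$ prove part 1.

**Verification.** The closed-loop coefficients are bounded and continuous in time, state and measure. Extend them outside $Y$ by projecting $z$ onto the cube. Weak solutions then exist by the usual tightness argument for Euler schemes, and they stay in $Y$.

Let player $i$ use a control $u_i$ while the others use $u^N_{-i}$. By (4) and (7), the cost minus $V_i^N(t)$ equals
$$
E\int_t^T\overline{\big[g(u_i,u^N_{-i})-g(u^N)\big]\cdot DV_i^N}\;ds .
$$
The integrand is nonnegative because $\hat u$ is an equilibrium of the pointwise game. It vanishes when $u_i=u_i^N$. This proves part 2.

### 3.7 Mean-field convergence

We return to the constants of Lemma 5. Apply Lemma 2(b) successively to the factors of each monomial, and Lemma 2(c) to its coefficient. For $\|P\|_r\le\kappa/2$ we obtain
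$$
\|\mathcal B_N\Phi^N(P)-\Phi^\infty(\mathcal B_NP)\|_1\le\frac{C_\beta M}N\Big(1+\sum_\gamma(1+C_r|\gamma|)2^{-|\gamma|}\Big)\le\frac CN .
$$
Since $\mathcal B_N$ commutes with $\mathcal K$, estimate (6) at radius $1$ gives
$$
\|\mathcal B_NP^N-P^\infty\|_1^*\le\tfrac12\|\mathcal B_NP^N-P^\infty\|_1^*+C/N .
$$
Consequently
$$
\|\mathcal B_NP^N-P^\infty\|_1+\|\mathcal B_NQ^N-Q^\infty\|_1\le C/N . \tag{8}
$$

Lemma 2(b) now yields $\sup|P^N-\mathcal E_NP^\infty|\le C/N$. By Cauchy's inequality, $\hat u$ is uniformly Lipschitz within distance $\kappa/2$ of $P^\circ$. This proves the bound on strategies.

For the values, use (3). There $\|w\|_\infty\le Tr^{-k}[F]_r$, and the averages of $w$ with and without replacement differ by at most $k(k+1)\|w\|_\infty/N$. As $\|Q^N\|_r$ is bounded uniformly in $N$,
$$
|\mathcal WQ^N(t,\mathbf y)-\mathcal W\mathcal B_NQ^N(t,\mu_{\mathbf y})|\le C/N .
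$$
Together with (8), this proves part 3.

For part 4, fix $t_1\le T$ and use it as the terminal time. Let $\Psi(\mu)=\int\varphi\,dm^{\otimes k}$. The fields $D\Psi,\ell_\Psi,\ell'_\Psi$ are $\beta$-analytic. The closed-loop drift $g^N=\hat g(DV^N)$ is a power series in $P^N$, so the preceding estimates give
$$
\|g^N\|_r\le2^qC_\beta M,\qquad\|\mathcal B_Ng^N-g^\infty\|_1\le C/N .
$$
Consider the linear equation
$$
\tilde P^N=\mathcal K\tilde Q^N,\qquad\tilde Q^N=\mathcal E_N(\ell_\Psi+\ell_\Psi'/N)+g^N\cdot(\mathcal E_ND\Psi+\tilde P^N).
$$
Its contraction constant is at most $\eta q2^qC_\beta M\le1/4$. It therefore has solutions bounded in $\mathcal A_r^N$ uniformly in $N$. The argument for (8) gives $\|\mathcal B_N\tilde Q^N-\tilde Q^\infty\|_1\le C_\varphi/N$.

The function $U^N=\Psi+\mathcal W\tilde Q^N$ has source $g^N\cdot DU^N$. By (4), $U^N(0)$ is the expected value of $\Psi$ at time $t_1$ along the equilibrium. For $\mu_0=m_0\otimes\delta_0$,
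$$
\int U^N(0,\cdot)\,d\mu_0^{\otimes N}=\Psi(\mu_0)+O(1/N)+\mathcal W\mathcal B_N\tilde Q^N(0,\mu_0)=U^\infty(0,\mu_0)+O(1/N).
$$
All constants are uniform in $t_1$. This completes the proof of Theorem 1. ∎

## 4 $L^\alpha$-norm drifts and the limits of the result

### 4.1 Drifts with $k$-wise interaction

Interactions among several particles and exponents $\alpha<1$ are both raised as open issues in [20]. Let $d=1$, $\alpha>0$, $k\ge1$, $U_i=[-1,1]$, and
$$
\bar b=\Big(\int|b(t,x,\xi,u)|^\alpha\,m^{\otimes k}(d\xi)\Big)^{1/\alpha},\qquad f_i=\frac\Gamma2u_i^2+\tilde f_i(t,x,m,u).
$$

**Proposition 1.** *Suppose that $b$ is continuous and $b\ge c>0$. Suppose that $b$ has a uniformly bounded holomorphic extension in $u$ to a fixed neighborhood of $[-1,1]^n$, and that $\tilde f$ is analytic with holomorphic parameter $u$ there. For every $A>1$ and all sufficiently large $\Gamma$, assumption (A3) holds with*
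$$
\mathcal O=\{|p|<A,\ \operatorname{Re}p_{i,z_i}>1/A\text{ for all }i\}.
$$

*Proof.* After shrinking the neighborhood, $b^\alpha$ is holomorphic and bounded, with real part at least $c^\alpha/2$. Moving the weights of $m$ by $\beta$ in $\ell^1$ changes the integral by at most $((1+\beta)^k-1)\sup|b^\alpha|$. For small $\beta$ the integral stays in a compact subset of the right half-plane. Hence $\bar b$ is analytic.

With $\tilde g=(\bar b,\tilde f)$, the first-order conditions of the pointwise game are
$$
u_i=-\frac{\partial_{u_i}\tilde g(t,x,m,u)\cdot p_i}{\Gamma\,p_{i,z_i}} .
$$
For large $\Gamma$, the right-hand side is a uniform contraction of a small closed complex polydisc around $0$. Its fixed point is a uniform limit of analytic iterates, and is real for real arguments. For large $\Gamma$ and real $p\in\mathcal O$, each player's objective is also strictly convex in that player's action. The fixed point is therefore a Nash equilibrium. ∎

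For any $\theta$ and any $h$ satisfying (A2), the range condition in (S) holds once $A$ is large. The range condition in (L) holds for every $A>1$. Thus, with $\sigma$ as in (A1), Theorem 1 applies to these drifts at full mean-field strength.

### 4.2 Analyticity and smallness cannot be omitted

The following example realizes the loss of hyperbolicity studied in [3], although the noise is nondegenerate.

Let $d=1$, $n=2$, $\sigma=1$ and $\theta=0$. Player $i$ chooses $(u_i,w_i)\in[-3,3]^2$. Set
$$
\begin{aligned}
\bar b&=13+u_1-w_1+u_2-w_2,\\
f_1&=\tfrac12u_1^2+\tfrac12(w_1-u_2)^2+u_2(u_2+w_2)-u_2,\\
f_2&=\tfrac12u_2^2+\tfrac12(w_2-u_1)^2+u_1(u_1+w_1)+u_1 .
\end{aligned}
$$
The terminal costs are $h_1=\chi(\int\sin x\,dm)$ and $h_2=0$, where $|\chi'|<1$ on $[-1,1]$.

For $p_i=(\pi_i,\mathbf e_i)$ with $|\pi|\le1$, the unique pointwise equilibrium is
$$
u_i=-\pi_i,\qquad w_1=-w_2=\pi_1-\pi_2 .
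$$
The first-order conditions are linear and nondegenerate, so (A3) holds on a small convex neighborhood of these $p$. Substitution gives
$$
H_1=13\pi_1+\pi_2,\qquad H_2=13\pi_2-\pi_1 .
$$

In (a) and (b) below, a *solution* is any solution of (2) for $N=\infty$ of the form $V_i=\int z_i\,d\mu+v_i(t,m)$, with $v$ and $Dv$ continuous and $|Dv|\le1$. It need not be analytic.

**Proposition 2.**

*(a) If $\chi$ is $C^\infty$ but not real analytic at $0$, there is no solution for any $T>0$.*

*(b) Let $\chi(s)=1/(1+s^2)$, and weaken the mean-field dependence as in (W) with $m_*=\delta_0$. There is no solution if $\varepsilon e^{-T/2}\sinh T>1$. In particular, the coupling must be exponentially small in $T$ for a solution to exist.*

*(c) If $\chi(s)=s^2/4$ and $T$ is small, the error in Theorem 1(3) is of exact order $1/N$.*

*Proof.* Evaluate a solution on Gaussian laws:
$$
\omega(t,\xi)=(v_1+\mathrm iv_2)\big(t,\mathcal N(\xi,t)\big).
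$$
For fixed $\xi$ these laws follow the free flow, and $\partial_\xi\omega=\int D(v_1+\mathrm iv_2)\,d\mathcal N(\xi,t)$. By (2), $\omega$ is $C^1$ and
$$
\partial_t\omega+(13-\mathrm i)\,\partial_\xi\omega=0 .
$$
Thus $\omega$ is a holomorphic function of $\zeta=\xi+(13-\mathrm i)(T-t)$ in the strip $-T<\operatorname{Im}\zeta<0$. On the real axis it has the real continuous boundary values $\chi(\varepsilon e^{-T/2}\sin\xi)$, with $\varepsilon=1$ in (a). By Schwarz reflection these values are real analytic. This proves (a).

In (b), the identity theorem gives $(1+\varepsilon^2e^{-T}\sin^2\zeta)\,\omega=1$ throughout the strip. Under the stated condition the first factor vanishes at some $\zeta=-\mathrm i\tau$ with $0<\tau<T$, a contradiction.

In (c), put $\tau=T-t$ and $s^a=\sin(x^a+(13-\mathrm i)\tau+B^a_\tau)$. For small $T$, the regular solutions are given by
$$
v_1^N+\mathrm iv_2^N=\frac14E\Big[\Big(\frac1N\sum_as^a\Big)^2\Big],\qquad
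v_1^\infty+\mathrm iv_2^\infty=\frac14\Big(e^{-\tau/2}\int\sin\big(x+(13-\mathrm i)\tau\big)\,dm\Big)^2 .
$$
At $x^1=\dots=x^N=0$ their difference is
$$
\frac{E[(s^1)^2]-(Es^1)^2}{4N}=\frac{\tau+O(\tau^2)}{4N}.\qquad∎
$$

## 5 Concluding remarks

For analytic data in the regimes (S), (W) and (L), the infinite-dimensional HJB system of a risk-sensitive mean-field-type game has a unique regular solution. That solution gives a Markov perfect equilibrium, which is the limit of exact equilibria of the particle games.

Several cases are not covered. The kernel in Proposition 1 must be bounded and stay away from zero, which excludes the virus model of [20]. Assumption (A3) excludes control constraints that switch between active and inactive. Uniqueness is proved among regular solutions, not among all equilibria. Finally, Proposition 2 shows that a theory of classical solutions without smallness needs further structure on the game.

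## Appendix

### A Proof of Lemma 1

For a two-point state space, the link between analyticity and exponentially convergent sampling expansions is due to Nacu and Peres [16]. Estimates for centered symmetric polynomials, of the kind used in A.1, appear in Bobkov [2]. We give a complete proof of the form needed here.

### A.1 Truncated polar forms

Let $\bar s$ be the barycenter of the simplex with vertices $e_1,\dots,e_j$. Let $\partial_a$ be the derivative in the direction $e_a-\bar s$. These directions have $\ell^1$-norm at most $2$, and $\sum_a\partial_a=0$. Set
$$
c=\min\{1,(\beta/(16e^2))^2\},\qquad L_j=\lfloor cj\rfloor .
$$
For $\psi$ holomorphic near $\bar s$ in the hyperplane $\sum_as_a=1$, define
$$
\Pi_j\psi=\sum_{l=0}^{L_j}\frac1{l!}\binom jl^{-1}\sum_{\substack{A\subset\{1,\dots,j\}\\ \#A=l}}\Big(\prod_{a\in A}\partial_a\Big)\psi(\bar s).
$$

**A bound.** Suppose $|\psi|\le M$ on the $\ell^1$-ball of radius $\beta/4$ around $\bar s$. By Cauchy's inequality, any product of $l$ of the operators $\partial_a$, repetitions allowed, gives at $\bar s$ a value of modulus at most
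$$
M(8l/\beta)^l\le M\,l!\,(8e/\beta)^l .
$$
The operator $\sum_{\#A=l}\prod_{a\in A}\partial_a$ is the coefficient of $\tau^l$ in the formal series
$$
\prod_a(1+\tau\partial_a)=\prod_a(1+\tau\partial_a)e^{-\tau\partial_a}.
$$
The series $(1+w)e^{-w}$ has constant term $1$ and no linear term, and the moduli of its remaining coefficients sum to $1$. So the moduli of the coefficients of the degree-$l$ monomials on the right sum to at most $\tau^{-l}(1+\tau^2)^j$, for any $\tau\in(0,1]$.

Take $\tau=\sqrt{l/j}$ and use $\binom jl\ge(j/l)^l$. For $1\le l\le L_j$, the $l$-th term of $\Pi_j\psi$ is then at most
$$
M\big(8e^2\sqrt{l/j}\,/\beta\big)^l\le M2^{-l}.
$$
By summation and dominated convergence,
$$
|\Pi_j\psi|\le2M,\qquad|\Pi_j\psi-\psi(\bar s)|\le M\,o(1)\quad(j\to\infty), \tag{9}
$$
uniformly in $\psi$.

**An identity.** If $\psi$ is a polynomial of degree at most $L_j$ on the hyperplane of $\mathbb C^{j+1}$, then
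$$
\Pi_{j+1}\psi=\frac1{j+1}\sum_a\Pi_j\big(\psi|_{s_a=0}\big). \tag{10}
$$
To see this, recall that a polynomial of degree at most $j$ has a unique $j$-point polar form: a symmetric function, affine in each point, whose diagonal is the polynomial. By Taylor's formula, for degree at most $L_j$, the operator $\Pi_j$ evaluates that form at the vertices. By uniqueness, polar forms commute with restriction to a face, and the $(j+1)$-point form is the average of the $j$-point forms over the omitted point. This gives (10).

### A.2 The expansion

Treat $(t,y)$ as parameters. For $\mathbf y=(y^1,\dots,y^j)$, with complex $z$-variables allowed, let $\psi_{\mathbf y}$ be the extension of $s\mapsto F(t,y,\sum_as_a\delta_{y^a})$. Define
$$
\hat F_j(\mathbf y)=\Pi_j\psi_{\mathbf y},\qquad F_1=\hat F_1,\qquad F_{j+1}(\mathbf y)=\hat F_{j+1}(\mathbf y)-\frac1{j+1}\sum_a\hat F_j(\mathbf y^{-a}),
$$
where $\mathbf y^{-a}$ omits $y^a$. These functions are symmetric and continuous, and they are holomorphic in the $z$-variables. By (9), $|F_j|\le4M$.

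For $\mathbf y$ of length $j+1$, split $\psi_{\mathbf y}$ into its Taylor polynomial of degree $L_j$ at the barycenter and a remainder. By (10), the polynomial contributes nothing to $F_{j+1}$. The remainder is at most $M2^{-L_j}$ on the ball of radius $\beta/2$. The barycenters of the faces are at distance $2/(j+1)$ from the center of that ball. For $j\ge8/\beta$, estimate (9) therefore gives
$$
|F_{j+1}|\le4M2^{-L_j}.
$$

By telescoping,
$$
\sum_{i\le j}\int F_i\,d\mu^{\otimes i}=\int\hat F_j\,d\mu^{\otimes j}.
$$
The right-hand side tends to $F(t,y,\mu)$. This follows from (9), the almost sure weak convergence of empirical measures, and the boundedness and continuity of $F$.

Finally, split $F_j$ into its homogeneous parts of degree $l$ in all the $z$-variables, including the tagged one. On the polydisc of radius $\rho$, the part of degree $l$ is bounded by $(1+\beta)^{-l}$ times the bound on $F_j$. It is a kernel of order $j+l$. The lemma follows for any $R$ with $1<R<\min\{2^c,1+\beta\}$.

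### A.3 Large radius

For $\beta\ge24$, use instead the Taylor kernels at the Dirac mass $\delta_0$:
$$
F_j=\frac1{j!}\,\partial_{w_1}\cdots\partial_{w_j}F\Big(t,y,\delta_0+\sum_aw_a(\delta_{y^a}-\delta_0)\Big)\Big|_{w=0},\qquad j\ge0 .
$$
Cauchy's inequality gives $|F_j|\le M(2e/\beta)^j$. For finitely supported $\mu$, the sum $\sum_j\int F_j\,d\mu^{\otimes j}$ is the Taylor series of $\tau\mapsto F(t,y,\delta_0+\tau(\mu-\delta_0))$ evaluated at $\tau=1$. It therefore equals $F(t,y,\mu)$. By continuity this holds for all $\mu$.

Split into homogeneous parts as before and take $R=\beta/12$. Both $2eR/\beta$ and $R/(1+\beta)$ are below $1/2$. The required bound holds with the absolute constant
$$
C_\beta=2\sum_{j,l\ge0}(j+l+1)^32^{-j-l}.\qquad∎
$$
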